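# Sharp uniform convergence of robust spline estimators in semi-functional linear regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a semi-functional linear model, a scalar response depends linearly on a random curve and nonparametrically on a real covariate. Boente, Salibián-Barrera and Vena (2020) estimated both components by $B$-spline $MM$-regression, and their main theorem states uniform consistency. We determine when these estimators converge uniformly, and how fast. Let $a$ be the degree of ill-posedness of the covariance of the curve, and $s$ the Hölder smoothness of the unknown functions. Under regularity conditions, if $s>a+1/2$ and both bases have dimension of order $p\to\infty$, uniform consistency holds if and only if $p^{2a+1}\log p=o(n)$. In particular, the earlier theorem needs a correction. With suitable dimensions, the slope and the nonparametric component simultaneously attain the minimax uniform rates $(\log n/n)^{s/(2s+2a+1)}$ and $(\log n/n)^{s/(2s+1)}$. The logarithmic factor in the earlier prediction rate is also removed. The upper bounds hold for every global minimizer of the bounded loss, with estimated scale and without moments of the errors.

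**Keywords:** $B$-splines; Functional data; Minimax rates; $MM$-estimators; Uniform convergence

**AMS Subject Classification:** 62G35; 62G20; 62R10

## 1 Introduction

Semi-parametric regression keeps a simple form for the effect of complex covariates and leaves the effect of simple covariates unspecified. When one covariate is a curve $X$ and another is a real variable $z$, this leads to the semi-functional linear model
$$y=\langle X,\beta_0\rangle+\eta_0(z)+\sigma_0\epsilon .$$
The fitted functions are usually plotted, and their peaks are interpreted. Such a reading is justified by convergence in the supremum norm. It is not justified by a small prediction error, since very different slopes can give almost the same predictions.

Most of the available theory concerns quadratic losses. Zhou and Chen (2012) studied least squares splines for this model, and Guo *et al.* (2021) obtained minimax prediction rates with kernel methods. In the functional linear model, optimal rates for the slope were derived by Hall and Horowitz (2007) and Yuan and Cai (2010) in quadratic norms, and by Johannes and Schenk (2013) at a fixed point.

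Least squares fits are sensitive to atypical data. Huang *et al.* (2015) considered spline $M$-estimators with a monotone score. To resist high-leverage outliers as well, Boente *et al.* (2020), henceforth BSV, combined $B$-splines with the $MM$-estimators of Yohai (1987). Related robust methods were developed for additive models by Boente and Martínez (2023) and for quadratic models by Boente and Parada (2023). Penalized estimators for the functional linear model were studied by Kalogridis and Van Aelst (2023) and Kalogridis and Nagy (2023). To our knowledge, none of these works gives a minimax uniform rate for the slope, or a necessary and sufficient condition for its uniform consistency.

BSV consider functions with a Lipschitz $r$-th derivative and bases of dimension $n^\nu$, with $\nu<1/(2r)$. Their Theorem 3.1 states that both estimators are uniformly strongly consistent. Their Theorem 3.2 builds on it to give the prediction rate $n^{-r/(2r+1)}\sqrt{\log n}$. For independent covariates they deduce a uniform rate close to $n^{-(r-1/2)/(2r+1)}$ for the nonparametric component. They give no uniform rate for the slope.

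We keep their estimators and prove three results.

1. We find the exact growth of the bases for which uniform consistency holds (Theorem 3.1). It depends on the covariance of $X$. Even with Gaussian curves and $\nu=1/(2r+1)$, the uniform error of the slope can tend to infinity.
2. A single fit attains the minimax uniform rates for both components, and $X$ may depend on $z$ (Theorems 3.2 and 3.3, Corollary 3.2).
3. The prediction rate holds without the logarithm and without first proving uniform consistency (Proposition 3.1).

Our conditions on the covariates are quantitative, while those of BSV are qualitative. Section 3.2 explains why their conditions have to be changed.

Several ideas in the proofs have precedents. The split into a linear stochastic term and a projection bias follows the least squares analyses of Huang (2003) and Chen and Christensen (2018). The latter obtained, for instrumental regression, the same exponent that we find for the slope. Our bias bound reduces a Galerkin projection to a weighted $L^2$ projection, in the spirit of Douglas *et al.* (1975). To localize the global minimizers we use a packing bound based on the inequality of Welch (1974) and a dimension count like that of Alon (2003). It takes the place of Vapnik–Chervonenkis bounds, which introduce a logarithm in the design-free deviation inequalities of Baraud *et al.* (2017) and Mourtada *et al.* (2021).

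Section 2 recalls the model and the estimators. The results are stated in Section 3, and their assumptions are verified for some processes in Section 4. Section 5 concludes, and the Appendix contains the proofs.

## 2 Model and estimators

We observe independent copies $(y_i,X_i,z_i)$, $1\le i\le n$, of a triplet $(y,X,z)$ with $X\in L^2=L^2(0,1)$ and $z\in[0,1]$. For $\theta=(\beta,\eta)$ write $f_\theta(X,z)=\langle X,\beta\rangle+\eta(z)$. The model is
$$y=f_{\theta_0}(X,z)+\sigma_0\epsilon,\qquad \theta_0=(\beta_0,\eta_0),$$
where $\sigma_0>0$ and $\epsilon$ is independent of $(X,z)$. We abbreviate $f_{\theta_0}$ to $f_0$ and denote the $L^2$ norm by $\|\cdot\|$. When $\mathbb E\|X\|^2<\infty$, put
$$\Gamma\beta=\mathbb E[\langle X,\beta\rangle X],\qquad \|\beta\|_\Gamma^2=\mathbb E\langle X,\beta\rangle^2 .$$
For centred $X$, $\Gamma$ is the covariance operator.

The Hölder class $\Lambda^s$ consists of the functions on $[0,1]$ whose derivative of order $\lceil s\rceil-1$ is Hölder continuous with exponent $s-\lceil s\rceil+1$. The class used by BSV is $\Lambda^{r+1}$. For an integer $a\ge1$, $H^a$ is the $L^2$ Sobolev space of order $a$. For $D\subset\{0,1\}$, $H^a_D$ is the subspace of functions whose derivatives of orders $0,\dots,a-1$ vanish on $D$.

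### 2.1 $MM$-estimators with $B$-splines

Fix an order $\ell\ge2$. Let $\mathcal M_1$ and $\mathcal M_2$ be spaces of splines of order $\ell$ with simple interior knots, of dimensions $p_1$ and $p_2$. Put $p=p_1+p_2<n$, $\Theta_n=\mathcal M_1\times\mathcal M_2$ and $r_i(\theta)=y_i-f_\theta(X_i,z_i)$.

Let $\rho_0,\rho_1$ be bounded loss functions and $b=\mathbb E\rho_0(\epsilon)$. The $S$-scale is
$$\widehat\sigma=\inf_{\theta\in\Theta_n}\inf\Big\{\sigma>0:\ \frac1{n-p}\sum_{i=1}^n\rho_0\Big(\frac{r_i(\theta)}\sigma\Big)\le b\Big\},$$
and the $MM$-estimator is
$$\widehat\theta=(\widehat\beta,\widehat\eta)\in\operatorname*{argmin}_{\theta\in\Theta_n}\ \sum_{i=1}^n\rho_1\Big(\frac{r_i(\theta)}{\widehat\sigma}\Big).$$
As in BSV, the minimum is taken to be attained. If there are several minimizers, an error such as $\|\widehat\beta-\beta_0\|_\infty$ means its supremum over all of them.

## 3 Consistency results

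Throughout, both losses satisfy the following conditions, which hold for Tukey's bisquare.

**R1.** $\rho$ is even and non-decreasing on $[0,\infty)$, with $\rho(0)=0$ and $\sup\rho=1$.

**R2.** $\psi=\rho'$ is positive on some interval $(0,u_0)$. The functions $\psi(u)$, $\psi'(u)$, $u\psi(u)$ and $u\psi'(u)$ are bounded and Lipschitz.

In the assumptions on the model, $K\geq1$ is a constant.

**A1.** $\epsilon$ has an even density $g_0$, which is non-increasing on $(0,\infty)$ and strictly decreasing on some interval $(0,t_0)$.

**A2.** $z$ has a density with values in $[1/K,K]$. In each spline space, the ratio of the longest to the shortest knot interval is at most $K$.

**A3.** $\beta_0,\eta_0\in\Lambda^s$, with $1\le s\le\ell$.

**A4.** $\mathbb E\|X\|^2<\infty$. For every $\beta\in L^2$ and every bounded measurable $\eta$,
$$\mathbb P\big(|\langle X,\beta\rangle+\eta(z)|\ge\|\beta\|_\Gamma/K\big)\ge1/K .$$

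**A5.** If $\|\beta\|_\Gamma\le1$, then $\mathbb E[\exp(\langle X,\beta\rangle^2/K^2)\mid z]\le2$ almost surely.

**A6.** There are an integer $1\le a\le\ell$ and a set $D\subset\{0,1\}$ such that, for every $\beta\in L^2$,
$$K^{-1}\|\beta\|_\Gamma\le\sup\{\langle\beta,\varphi\rangle:\varphi\in H^a_D,\ \|\varphi\|_{H^a}\le1\}\le K\|\beta\|_\Gamma .$$

**A7.** $\int g_0(t)\log\{g_0(t)/g_0(t+u)\}\,dt\le Ku^2$ for every $u$.

Assumption A7 is used only for lower bounds. Define
$$\alpha_n=p_1^{-s-a}+p_2^{-s},\qquad \delta_n^2=\alpha_n^2+\frac{p+\log n}n .$$
The rates below are derived under the growth condition
$$p=o(\sqrt n),\qquad p_2\,\alpha_n^2\to0 .\tag{1}$$
It holds when $p_1\asymp p_2\asymp n^\nu$ with $0<\nu<1/2$, which covers all the exponents allowed by BSV.

We begin with the scale and the prediction error. Let
$$\pi_*^2(\theta)=\mathbb E\min\{1,(f_\theta-f_0)^2(X,z)/\sigma_0^2\}.$$

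**Proposition 3.1.** *Assume A1.*

*(a) There are constants $c,C>0$, depending only on $\rho_0,\rho_1,g_0$, such that the following holds for every distribution of $(X,z)$. If $x\ge1$ and*
$$\Delta:=\inf_{\theta\in\Theta_n}\pi_*^2(\theta)+\frac{p+x}n\le c,$$
*then, with probability at least $1-Ce^{-x}$,*
$$|\widehat\sigma/\sigma_0-1|\le C\big(\Delta+\sqrt{x/n}\big),\qquad \pi_*^2(\widehat\theta)\le C\Delta .$$

*(b) If A2–A4, A6 and (1) also hold, then almost surely*
$$\|\widehat\beta-\beta_0\|_\Gamma+\|\widehat\eta-\eta_0\|=O(\delta_n).$$
*A6 can be omitted if one sets $a=0$ in $\alpha_n$.*

Part (b) bounds the root mean squared prediction error. With the dimensions chosen by BSV it gives $n^{-r/(2r+1)}$. With $p_1\asymp p_2\asymp n^{1/(2s+1)}$ it gives the optimal rate $n^{-s/(2s+1)}$ of Stone (1982), and their smoothness assumption allows $s=r+1$.

The next result is the sharp form of the uniform consistency theorem.

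**Theorem 3.1.** *Assume A1–A7 with $s>a+1/2$, and let $p_1\asymp p_2\to\infty$. The following statements are equivalent:*

*(i) $p_1^{2a+1}\log p_1/n\to0$;*

*(ii) $\|\widehat\beta-\beta_0\|_\infty+\|\widehat\eta-\eta_0\|_\infty\to0$ almost surely;*

*(iii) $\|\widehat\beta-\beta_0\|_\infty\to0$ in probability.*

*The implication (i)$\Rightarrow$(ii) does not use A7. If $p_1^{2a+1}\log p_1/n\to\infty$, then $\|\widehat\beta-\beta_0\|_\infty\to\infty$ in probability.*

**Corollary 3.1.** *Let $r\ge1$, $\ell\ge r+2$ and $\beta_0,\eta_0\in\Lambda^{r+1}$. Let $X$ be Brownian motion integrated $r-1$ times, let $z$ be uniform and independent of $X$, and let $\epsilon$ be normal. Take equally spaced knots with $p_1\asymp p_2\asymp n^\nu$, $0<\nu<1/(2r)$. If $\nu<1/(2r+1)$, both estimators are uniformly strongly consistent. If $\nu\ge1/(2r+1)$, then $\|\widehat\beta-\beta_0\|_\infty\to\infty$ in probability.*

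### 3.1 Rates of consistency

Assumption A6 describes $\Gamma$ in quadratic norms. It implies that $\Gamma\beta\in H_D^a$ for all $\beta$ (Lemma A.1.4). For the sharp uniform bound on the bias of the slope, we use one further condition.

**A8.** (i) There is a measurable function $v$ with values in $[1/K,K]$ such that, for every $\beta\in L^2$, some $F\in H^a$ satisfies $F^{(a)}=\beta$ and
$$\|(-1)^a(\Gamma\beta)^{(a)}-vF\|_\infty\le K\|\beta\|_\Gamma .$$
(ii) The conditional mean $\mu(z,\cdot)=\mathbb E(X\mid z)$ belongs to $H^a_D$ for every $z$. The derivatives $\partial_z^i\partial_t^j\mu(z,t)$, $0\le i,j\le a$, are continuous on $[0,1]^2$.

**Theorem 3.2.** *Assume A1–A6 and (1). There is a constant $C$ such that, for all large $n$, the following bounds hold with probability at least $1-Cn^{-2}$.*

*(a)* $\displaystyle\|\widehat\eta-\eta_0\|_\infty\le C\Big\{\sqrt{\frac{p_2\log n}n}+\delta_n+p_2\delta_n^2\Big\}.$

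*(b)* $\displaystyle\|\widehat\beta-\beta_0\|_\infty\le C\,p_1^{a+1/2}\Big\{\sqrt{\frac{\log n}n}+\alpha_n\Big\}.$

*(c) If A8 also holds and $\alpha_n=O(n^{-1/4})$, then*
$$\|\widehat\beta-\beta_0\|_\infty\le C\Big\{p_1^{a+1/2}\sqrt{\frac{\log n}n}+p_1^{-s}+p_1^a\,p_2^{-s-a}\Big\}.$$

*These bounds are uniform over $\beta_0,\eta_0$ in a ball of $\Lambda^s$.*

The next theorem shows that, when $p_1$ grows polynomially, the stochastic term for the slope has the exact order, including the logarithm. It also gives a lower bound for all estimators.

**Theorem 3.3.** *Assume A2, A6 and A7.*

*(a) If $p_1\to\infty$, then for every $\theta_0$ and every $\gamma>0$,*
$$\limsup_n\ \mathbb P\Big(\|\widehat\beta-\beta_0\|_\infty<\gamma\,p_1^{a+1/2}\sqrt{\log p_1/n}\Big)\le C\gamma^2,$$
*where $C$ does not depend on $\gamma$.*

*(b) For every ball $\mathcal B$ of $\Lambda^s$ centred at zero, there is $c>0$ such that*
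$$\liminf_n\ \inf_{\check\beta}\ \sup_{\beta_0\in\mathcal B}\ \mathbb P\Big(\|\check\beta-\beta_0\|_\infty\ge c\,(\log n/n)^{s/(2s+2a+1)}\Big)\ge\frac12 .$$
*The infimum is over all estimators, including those that know $\eta_0$ and $\sigma_0$.*

**Corollary 3.2.** *Assume A1–A6 and A8. Take*
$$p_1\asymp(n/\log n)^{1/(2s+2a+1)},\qquad p_2\asymp(n/\log n)^{1/(2s+1)} .$$
*Then, almost surely,*
$$\|\widehat\beta-\beta_0\|_\infty=O\Big(\Big(\frac{\log n}n\Big)^{\frac s{2s+2a+1}}\Big),\qquad \|\widehat\eta-\eta_0\|_\infty=O\Big(\Big(\frac{\log n}n\Big)^{\frac s{2s+1}}\Big).$$

The first rate is minimax by Theorem 3.3(b). The second is the minimax rate of Stone (1982) for normal errors and known $\beta_0$. Thus the bounded loss and the estimated scale cost nothing in the rates. The two bases should, however, have different sizes.

### 3.2 Comments on the assumptions

Assumption A1 is the error condition of BSV. A7 holds for normal, logistic, Laplace and Student errors, including Cauchy errors. A4 is a small-ball condition in the sense of Mendelson (2015). It prevents $\langle X,\beta\rangle$ from being nearly a function of $z$. The tail condition A5 is not needed for prediction.

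A6 says that the reproducing kernel Hilbert space of $X$ is $H^a_D$. A8(i) says that the leading part of $\Gamma$ is a weighted $2a$-fold integration. Both are of Sacks–Ylvisaker type; see Yuan and Cai (2010) for the role of such conditions in functional regression.

We now relate Corollary 3.1 to Theorem 3.1 of BSV, using the numbering of their arXiv version. Their condition C5 asks for a constant $c<1$ such that $\mathbb P(\langle X,\beta\rangle+\eta(z)=0)<c$ for all smooth $(\beta,\eta)\ne0$. Read literally, it never holds. Among $N$ disjoint intervals, one has probability at most $1/N$, and we may take $\beta=0$ and $\eta$ supported in that interval.

Their Section 3.2 shows that C5 is meant to cover processes with injective conditional covariance operators, which suggests restricting it to $\beta\neq0$. The model of Corollary 3.1 satisfies this restricted condition and all the other hypotheses of their theorem. Under this reading, the conclusion is therefore false. The step that fails is in their Lemma A.1.4. There the unit sphere of a smoothness norm is treated as compact in the uniform norm, although zero lies in its closure.

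## 4 Examples

If $X$ is centred, Gaussian and independent of $z$, then A4, A5 and A8(ii) are immediate. We check A6 and A8(i) in two cases and then allow dependence.

**Integrated Brownian motion.** Let $J\varphi(t)=\int_0^t\varphi$. Brownian motion integrated $a-1$ times has $\Gamma=J^a(J^*)^a$. Hence
$$\|\beta\|_\Gamma=\sup_{\|g\|\le1}\langle\beta,J^ag\rangle,$$
which gives A6 with $D=\{0\}$. The function $F=(-1)^a(J^*)^a\beta$ satisfies $F^{(a)}=\beta$ and $F=(-1)^a(\Gamma\beta)^{(a)}$. So A8(i) holds with $v=1$.

**The process used in the simulations of BSV.** Its eigenfunctions are $1$ and $\sqrt2\cos(k\pi t)$, $k\geq1$, with eigenvalues $(k+1)^{-2}$, $k\ge0$. If $\beta$ has coefficients $c_k$ in this basis, then $\|\beta\|_\Gamma^2=\sum_k c_k^2/(k+1)^2$. Thus A6 holds with $a=1$ and $D=\emptyset$. Take
$$F(t)=c_0t+\sum_{k\ge1}\frac{c_k}{k\pi}\sqrt2\sin(k\pi t).$$
Since $|k(k+1)^{-2}-k^{-1}|\le3(k+1)^{-2}$,
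$$\|-(\Gamma\beta)'-\pi^2F\|_\infty\le C\sum_{k\ge0}\frac{|c_k|}{(k+1)^2}\le C\|\beta\|_\Gamma .$$
This is A8(i). The consistency threshold for this design is $p^3\log p=o(n)$.

**Dependent covariates.** Let $X=\mu(z,\cdot)+X_0$. Here $X_0$ is one of the processes above, is independent of $z$ and has covariance $\Gamma_0$, and $\mu$ is as in A8(ii). Then $|\langle\mu(z,\cdot),\beta\rangle|\le C\|\beta\|_{\Gamma_0}$. Hence $\|\beta\|_\Gamma\asymp\|\beta\|_{\Gamma_0}$, and A4–A6 hold. Also $\|((\Gamma-\Gamma_0)\beta)^{(a)}\|_\infty\le C\|\beta\|_\Gamma$, so A8(i) is preserved.

## 5 Conclusion

Spline $MM$-estimators can recover both components of the semi-functional linear model at the minimax uniform rates. For this, the basis for the slope must be matched to the covariance of the curves. A dimension that predicts well may produce a slope whose uniform error diverges.

Our results concern global minimizers, deterministic dimensions, integer degrees of ill-posedness and data generated by the model. We do not treat a data-driven choice of the dimensions for the uniform norm, or the effect of contaminated curves on that norm.

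## A Appendix

By scale equivariance we take $\sigma_0=1$. The constants $c,C>0$ may change from line to line. Write $w=(X,z)$, and let $P$ and $P_n$ be the law and the empirical law of $(\epsilon,w)$. Put
$$\|f\|_P^2=Pf^2,\qquad h(t)=\min(1,t^2),\qquad d^2(u)=Ph(u),\qquad \mathcal V=[1/2,2].$$
Let $\mathcal F=\{f_\theta:\theta\in\Theta_n\}$ and $\mathcal L=\mathcal F+\mathbb Rf_0$, so that $\dim\mathcal L\le p+1$. For $u=f_\theta-f_0\in\mathcal L$, we have $r_i(\theta)=\epsilon_i-u(w_i)$ and $\pi_*(\theta)=d(u)$. We write $\widehat u=f_{\widehat\theta}-f_0$.

For $T\ge1$, $\omega_T$ denotes the continuous function that equals $1$ on $[-T,T]$, vanishes outside $[-T-1,T+1]$, and is linear in between.

### A.1 Proof of Proposition 3.1

Define the chordal distance
$$\chi(t,t')=\frac{|t-t'|}{\sqrt{(1+t^2)(1+t'^2)}},\qquad \chi_Q^2(u,u')=\int\chi^2(u,u')\,dQ .$$
Note that $\chi\le1$ and $\chi^2(t,0)\le h(t)$. The point of the first lemma is that its bound depends on $\delta$ and $\varepsilon$ only through their ratio.

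**Lemma A.1.1.** *Let $Q$ be a probability measure, and let $L$ be a linear space of measurable functions of dimension at most $q$, with $q\ge1$. Let $0<\varepsilon\le\delta$. Suppose that $u_1,\dots,u_N\in L$ satisfy $\chi_Q(u_j,0)\le\delta$ for all $j$, and $\chi_Q(u_i,u_j)\ge\varepsilon$ for $i\ne j$. Then $N\le(5\delta/\varepsilon)^{4q}$.*

*Proof.* We may assume $\varepsilon\le1$. Put
$$R=\delta^2/\varepsilon^2,\qquad m=\lceil7qR/\varepsilon^2\rceil,\qquad k=\lfloor2m\delta^2\rfloor,\qquad m_0=\binom{q+k}q .$$
Draw $w_1,\dots,w_m$ independently from $Q$. For $u\in L$, define a vector indexed by the subsets $S$ of $\{1,\dots,m\}$:
$$T(u)_S=\frac{\prod_{i\in S}u(w_i)}{\prod_{i=1}^m\{1+u(w_i)^2\}^{1/2}} .$$
The identity $(1+tt')^2=(1+t^2)(1+t'^2)-(t-t')^2$ gives
$$\langle T(u),T(u')\rangle^2=\prod_{i=1}^m\big\{1-\chi^2(u(w_i),u'(w_i))\big\}.$$
Hence $T(u)$ is a unit vector, and $\mathbb E\langle T(u_i),T(u_j)\rangle^2\le e^{-m\varepsilon^2}$ for $i\ne j$.

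The numbers $T(u)_S^2$ form the law of a random set that contains each $i$ independently with probability $\chi^2(u(w_i),0)$. Therefore $\mathbb E\sum_S|S|\,T(u_j)_S^2\le m\delta^2$. Let $T'(u)$ be $T(u)$ with the coordinates $|S|>k$ set to zero. By Markov's inequality, $\mathbb E|T'(u_j)|^2\ge1/2$.

Fix $w_1,\dots,w_m$. The vector $T'(u)$ is a scalar multiple of a vector-valued polynomial of degree at most $k$ in the $q$ coordinates of $u$. So all the vectors $T'(u)$ lie in one subspace of dimension at most $m_0$. Let $\Pi$ be the orthogonal projection onto it. Since $|T'(u)|^2=\langle\Pi T(u),T'(u)\rangle$, we have $|T'(u)|\le|\Pi T(u)|$. The Cauchy–Schwarz inequality for matrices gives
$$\sum_j|T'(u_j)|^2\le\operatorname{tr}\Big(\Pi\sum_jT(u_j)T(u_j)^{\top}\Big)\le\sqrt{m_0}\Big(\sum_{i,j}\langle T(u_i),T(u_j)\rangle^2\Big)^{1/2}.$$
Taking expectations and using Jensen's inequality, we obtain
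$$1\le4m_0\big(N^{-1}+e^{-m\varepsilon^2}\big).$$
Now $7qR\le m\varepsilon^2\le8qR$, so $k\le16qR^2$. It follows that
$$8m_0\le8\{e(1+k/q)\}^q\le(370R^2)^q\le e^{7qR}\le e^{m\varepsilon^2}.$$
Thus $4m_0e^{-m\varepsilon^2}\le1/2$, and $N\le8m_0\le(370R^2)^q\le(5\delta/\varepsilon)^{4q}$. ∎

Call a measurable function $G(\epsilon,w,t,\sigma)$, with $t\in\mathbb R$ and $\sigma\in\mathcal V$, *admissible* if there is $K_0\ge1$ such that, for all $(\epsilon,w)$:

- $G=0$ at $t=0$, and $G$ is $K_0$-Lipschitz in $t$;
- for each $\sigma$, $G$ takes a single value on $\{|t|\ge K_0\}$;
- for each $t$, $G$ is Lipschitz in $\sigma$ with constant $K_0\min(1,|t|)$.

We write $G_{u,\sigma}=G(\epsilon,w,u(w),\sigma)$. The function $h(t)$ is admissible.

**Lemma A.1.2.** *Let $G$ be admissible, $\kappa>0$ and $x\ge1$. With probability at least $1-e^{-x}$,*
$$|(P_n-P)G_{u,\sigma}|\le\kappa\,d^2(u)+C\,\frac{p+x}n\qquad\text{for all }u\in\mathcal L,\ \sigma\in\mathcal V,$$
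*where $C$ depends only on $K_0$ and $\kappa$.*

*Proof.* Omitting the arguments $(\epsilon,w)$, we have
$$|G(t,\sigma)-G(t',\sigma')|\le C\{\chi(t,t')+|\sigma-\sigma'|\,h(t')^{1/2}\}.\tag{A.1}$$
It is enough to check this for $\sigma=\sigma'$. If $|t|,|t'|\ge K_0$, the left side is zero. Otherwise assume $|t|<K_0$. If $|t'|\le2K_0$, then $|t-t'|\le C\chi(t,t')$. If $|t'|>2K_0$, then $\chi(t,t')\ge c$, while $|G|\le K_0^2$. This proves (A.1), and in particular $G^2\le Ch(t)$.

Put $q=p+1$ and
$$Z(\delta)=\sup_{d(u)\le\delta,\ \sigma\in\mathcal V}|(P_n-P)G_{u,\sigma}|,\qquad \widehat\delta^2=\sup_{d(u)\le\delta}P_nh(u).$$
By continuity, both suprema can be taken over countable sets. The class in the first supremum contains zero and has $L^2(P_n)$ radius at most $C\widehat\delta$. For $\varepsilon\le\widehat\delta$, apply Lemma A.1.1 with $Q=P_n$, and take a grid of mesh $\varepsilon/\widehat\delta$ in $\mathcal V$. By (A.1), the class is covered by $(5\widehat\delta/\varepsilon)^{4q+1}$ balls of radius $C\varepsilon$. Symmetrization and Dudley's entropy bound (van der Vaart and Wellner, 1996, Lemma 2.3.1 and Corollary 2.2.8) give
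$$\mathbb EZ(\delta)\le C\sqrt{q/n}\ (\mathbb E\widehat\delta^2)^{1/2}.$$
The same inequality for $G=h$ gives $\mathbb E\widehat\delta^2\le\delta^2+C\sqrt{q/n}\,(\mathbb E\widehat\delta^2)^{1/2}$. Hence $\mathbb E\widehat\delta^2\le2\delta^2+Cq/n$.

We use Talagrand's inequality in the following form (Bousquet, 2002). For a class bounded by $M$, with variances at most $V$, the supremum $Z$ satisfies $Z\le2\mathbb EZ+C\sqrt{Vy/n}+CMy/n$ with probability at least $1-e^{-y}$. Here $M\le C$ and $V\le C\delta^2$. So, with that probability,
$$Z(\delta)\le C\big\{\delta\sqrt{(q+y)/n}+(q+y)/n\big\}.$$

Apply this with $\delta^2=t_j^2:=2^jA(q+x)/n$ and $y=x+j+1$, for $j\ge0$. The failure probabilities sum to less than $e^{-x}$. Since $(q+y)/n\le2t_j^2/A$, a large constant $A$ gives $Z(t_j)\le\kappa t_j^2/2$ for all $j$. Given $u$, take the smallest $j$ with $d(u)\le t_j$. Then $t_j^2\le2d^2(u)+A(q+x)/n$, and the result follows. ∎

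**Lemma A.1.3.** *Let $\rho$ satisfy R1 and R2, and assume A1.*

*(a) $\lambda_\sigma:=\sigma^{-1}\mathbb E\psi'(\epsilon/\sigma)\ge c$ for all $\sigma\in\mathcal V$.*

*(b) For $x\ge1$, with probability at least $1-2e^{-x}$, all $u\in\mathcal L$ and $\sigma\in\mathcal V$ satisfy*
$$c\,d^2(u)-C\frac{p+x}n\le P_n\Big[\rho\Big(\frac{\epsilon-u}\sigma\Big)-\rho\Big(\frac\epsilon\sigma\Big)\Big]\le C\,d^2(u)+C\frac{p+x}n .$$

*Proof.* Let $m_\sigma(t)=\mathbb E[\rho((\epsilon-t)/\sigma)-\rho(\epsilon/\sigma)]$. This function is even, is bounded by one, and has a bounded second derivative. Hence $m_\sigma\le Ch$.

By A1, $\epsilon$ is a mixture of uniform laws on intervals $(-W,W)$, with $\mathbb P(0<W<t)>0$ for every $t>0$. For $t\ge0$,
$$m_\sigma'(t)=\mathbb E\,\frac{\rho((W+t)/\sigma)-\rho((W-t)/\sigma)}{2W},$$
and the integrand is non-negative. Choose $0<t_1<t_2<u_0/4$ with $\mathbb P(t_1\le W\le t_2)>0$. On this event, and for $t\le t_1/2$, both arguments of $\rho$ lie in $[t_1/4,3t_2]$, where $\psi\ge c$. So $m_\sigma'(t)\ge ct$ on $[0,t_1/2]$. This gives $m_\sigma\ge ch$. It also gives $\lambda_\sigma=\sigma m_\sigma''(0)\ge c$, which is (a).

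For (b), define
$$G^+=\omega_T(t)\rho\Big(\frac{\epsilon-t}\sigma\Big)+\{1-\omega_T(t)\}-\rho\Big(\frac\epsilon\sigma\Big),$$
$$G^-=\omega_T(t)\rho\Big(\frac{\epsilon-t}\sigma\Big)+\{1-\omega_T(t)\}\rho\Big(\frac{(T-|\epsilon|)_+}\sigma\Big)-\rho\Big(\frac\epsilon\sigma\Big).$$
When $|t|\ge T$ we have $|\epsilon-t|\ge(T-|\epsilon|)_+$. Therefore
$$G^-\le\rho((\epsilon-t)/\sigma)-\rho(\epsilon/\sigma)\le G^+ .$$
Both functions are admissible. For the condition on $\sigma$, use that $u\psi(u)$ is bounded and Lipschitz and that $1-\omega_T(t)\le\min(1,|t|)$.

As $T\to\infty$, $\mathbb E\rho((T-|\epsilon|)_+/2)\to1$, while $\mathbb E\rho(2\epsilon)<1$. Fix $T$ so that the first expectation exceeds the second. Then, for all $t$ and $\sigma\in\mathcal V$, the expectations over $\epsilon$ satisfy
$$ch(t)\le\mathbb EG^-\le\mathbb EG^+\le Ch(t).$$
Since $\epsilon$ and $w$ are independent, Lemma A.1.2 applied to $G^\pm$ with $\kappa=c/2$ proves (b). ∎

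We need three standard facts about splines of fixed order $k$ and dimension $q$, with knots as in A2 and normalized $B$-splines $B_j$. For (S1) and (S2), see Schumaker (1981, Chapters 4 and 6).

**(S1)** The $B_j$ are non-negative, sum to one, and have supports of length $O(1/q)$. Moreover,
$$\Big\|\sum_jc_jB_j\Big\|_\infty\asymp\max_j|c_j|,\qquad \Big\|\sum_jc_jB_j\Big\|^2\asymp q^{-1}\sum_jc_j^2 .$$

**(S2)** If $f\in\Lambda^\varsigma$ with $\varsigma\le k$, some spline $S$ satisfies $\|(f-S)^{(j)}\|_\infty\le Cq^{j-\varsigma}\|f\|_{\Lambda^\varsigma}$ for all integers $0\le j<\varsigma$. If $f\in H^a$ with $a\le k$, some spline $S$ satisfies $\|f-S\|\le Cq^{-a}\|f\|_{H^a}$.

**(S3)** Let $v$ be a weight with values in $[1/K,K]$. The inverse of every principal submatrix of $(\int vB_iB_j)$ has $\ell_\infty$ operator norm at most $Cq$. Consequently, the $v$-weighted $L^2$ projection onto the spline space is bounded in the supremum norm, uniformly in $q$.

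Fact (S3) holds because these matrices are banded and, by (S1), have eigenvalues of order $1/q$. The entries of their inverses are then at most $Cq\,e^{-c|i-j|}$ in absolute value (Demko *et al.*, 1984).

**Lemma A.1.4.** *Assume A2, A3 and A6, and put $\tau=p_1^{a+1/2}$.*

*(a) Every $\beta\in\mathcal M_1$ satisfies $\|\beta\|_\infty\le C\tau\|\beta\|_\Gamma$.*

*(b) Let $\widetilde\beta$ be the $L^2$ projection of $\beta_0$ onto $\mathcal M_1$, and $\widetilde\eta$ the $L^2(P)$ projection of $\eta_0$ onto $\mathcal M_2$. Then*
$$\|\widetilde\beta-\beta_0\|_\infty\le Cp_1^{-s},\qquad\|\widetilde\beta-\beta_0\|_\Gamma\le Cp_1^{-s-a},\qquad\|\widetilde\eta-\eta_0\|_\infty\le Cp_2^{-s}.$$

*(c) Every $\beta\in L^2$ satisfies $\Gamma\beta\in H_D^a$ and $\|\Gamma\beta\|_{H^a}\le K\|\beta\|_\Gamma$.*

*Proof.* (a) Fix a non-negative, non-zero function in $C_c^\infty(0,1)$ and place an affine copy of it on each knot interval. Let $\varphi$ be $\beta$ times the sum of these copies, so that $\varphi\in C_c^\infty(0,1)$. Scaling and the equivalence of norms on polynomials of degree less than $\ell$ give
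$$\langle\beta,\varphi\rangle\ge c\|\beta\|^2,\qquad\|\varphi\|_{H^a}\le Cp_1^a\|\beta\|.$$
By A6, $\|\beta\|\le Cp_1^a\|\beta\|_\Gamma$. By (S1), $\|\beta\|_\infty\le C\sqrt{p_1}\|\beta\|$.

(b) The uniform bounds follow from (S2) and (S3). For $\varphi\in H^a$, orthogonality and (S2) give
$$|\langle\beta_0-\widetilde\beta,\varphi\rangle|\le Cp_1^{-a}\|\beta_0-\widetilde\beta\|\,\|\varphi\|_{H^a}.$$
The remaining bound now follows from A6.

(c) We have $|\langle\Gamma\beta,\gamma\rangle|\le\|\beta\|_\Gamma\|\gamma\|_\Gamma$ for all $\gamma\in L^2$. By A6, this functional of $\gamma$ has norm at most $K\|\beta\|_\Gamma$ with respect to the dual norm of $H_D^a$. By the Hahn–Banach theorem and reflexivity, it is represented by an element of $H^a_D$ with at most that norm. This element is $\Gamma\beta$. ∎

**Proof of Proposition 3.1.** (a) Work on the event where Lemma A.1.3(b) holds for both losses. Define
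$$R_n(\sigma)=\inf_{\theta\in\Theta_n}\frac1n\sum_i\rho_0\Big(\frac{r_i(\theta)}\sigma\Big),\qquad R(\sigma)=\mathbb E\rho_0(\epsilon/\sigma).$$
The lemma gives $|R_n(\sigma)-P_n\rho_0(\epsilon/\sigma)|\le C\Delta$ on $\mathcal V$. Also $R(1)=b$, and on $\mathcal V$
$$R'(\sigma)=-\sigma^{-1}\mathbb E[(\epsilon/\sigma)\psi_0(\epsilon/\sigma)]\le-c .$$

Put $\sigma_\pm=1\pm A(\Delta+\sqrt{x/n})$, where $A$ is a large constant. These points lie in $\mathcal V$ if $\Delta$ is small enough. By Hoeffding's inequality, $|P_n\rho_0(\epsilon/\sigma_\pm)-R(\sigma_\pm)|\le\sqrt{x/n}$ outside an event of probability at most $4e^{-2x}$. Since $p/n\le\Delta$, we obtain
$$R_n(\sigma_+)<b(1-p/n)<R_n(\sigma_-).$$
By monotonicity of the loss in $\sigma$, this yields $\sigma_-\le\widehat\sigma\le\sigma_+$.

The estimator minimizes $P_n\rho_1((\epsilon-u)/\widehat\sigma)$ over $u\in\mathcal F-f_0$. Use the lower bound of Lemma A.1.3(b) at $\widehat u$ and the upper bound at an arbitrary $u\in\mathcal F-f_0$. This gives $d^2(\widehat u)\le C\Delta$.

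(b) Take $x=2\log n$. By (a) and Lemma A.1.4(b), with probability at least $1-Cn^{-2}$ we have $\widehat\sigma\in\mathcal V$ and $d^2(\widehat u)\le C\delta_n^2$. Without A6 the same holds with $a=0$, because $\|\cdot\|_\Gamma\le C\|\cdot\|$. Condition (1) gives $p_2\delta_n^2\to0$.

By A4,
$$d^2(\widehat u)\ge K^{-1}\min\{1,\|\widehat\beta-\beta_0\|_\Gamma^2/K^2\}.$$
So $\|\widehat\beta-\beta_0\|_\Gamma\le C\delta_n$ for large $n$. Since $h(t+t')\le2h(t)+2h(t')$, it follows that $Ph(\widehat\eta-\eta_0)\le C\delta_n^2=o(1/p_2)$.

By A2, therefore, $|\widehat\eta-\eta_0|\le1$ on at least half of every knot interval. By the Remez inequality, a polynomial of degree less than $\ell$ that is bounded by $M$ on half the measure of an interval is bounded by $C_\ell M$ on the whole interval. Hence $\|\widehat\eta-\eta_0\|_\infty\le C$, and so $P(\widehat\eta-\eta_0)^2\le CPh(\widehat\eta-\eta_0)$.

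We have shown that, for large $n$, with probability at least $1-Cn^{-2}$,
$$\widehat\sigma\in\mathcal V,\qquad\|\widehat\beta-\beta_0\|_\Gamma+\|\widehat\eta-\eta_0\|+\|\widehat u\|_P\le C\delta_n .\tag{A.2}$$
The Borel–Cantelli lemma completes the proof. ∎

### A.2 Proof of Theorem 3.2

In this section $\psi=\rho_1'$. We first linearize the estimating equations.

**Lemma A.2.1.** *Assume A1, and let $\xi$ be a fixed function of $w$ with $|\xi|\le M$. With probability at least $1-Cn^{-3}$, all $u\in\mathcal L\cap L^2(P)$ and $\sigma\in\mathcal V$ satisfy*
$$\Big|P_n\Big[\xi\,\psi\Big(\frac{\epsilon-u}\sigma\Big)\Big]+\lambda_\sigma P(\xi u)\Big|\le C\|\xi\|_P\sqrt{\frac{\log n}n}+CM\Big\{\|u\|_P^2+\frac{p+\log n}n\Big\}.$$

*Proof.* By R2, the function
$$G=M^{-1}\xi(w)\,\omega_1(t)\{\psi((\epsilon-t)/\sigma)-\psi(\epsilon/\sigma)\}$$
is admissible, with a constant that does not depend on $\xi$. Since $1-\omega_1\le h$,
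$$\big|\xi\psi((\epsilon-u)/\sigma)-\xi\psi(\epsilon/\sigma)-MG_{u,\sigma}\big|\le CMh(u).$$
Apply Lemma A.1.2 to $G$ and to $h$, with $x=3\log n$. This gives
$$|(P_n-P)G_{u,\sigma}|+P_nh(u)\le C\{\|u\|_P^2+(p+\log n)/n\}.$$

Next, for every real $t$,
$$\big|\omega_1(t)\,\mathbb E\{\psi((\epsilon-t)/\sigma)-\psi(\epsilon/\sigma)\}+\lambda_\sigma t\big|\le Ct^2 .$$
For $|t|\le1$ this holds because $\psi'$ is Lipschitz. For $|t|>1$ the left side is at most $C|t|$. Hence
$$|MPG_{u,\sigma}+\lambda_\sigma P(\xi u)|\le CM\|u\|_P^2.$$

Finally, $\xi\psi(\epsilon/\sigma)$ has mean zero by symmetry. It is bounded by $CM$, has variance at most $C\|\xi\|_P^2$, and is $CM$-Lipschitz in $\sigma$. Bernstein's inequality on a grid of mesh $1/n$ gives, with probability at least $1-n^{-3}$,
$$\sup_{\sigma\in\mathcal V}|P_n[\xi\psi(\epsilon/\sigma)]|\le C\|\xi\|_P\sqrt{\log n/n}+CM\log n/n .$$
Adding these bounds proves the lemma. ∎

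Assumption A4 gives $\|f_\theta\|_P^2\ge K^{-3}\|\beta\|_\Gamma^2$. Therefore
$$\|\beta\|_\Gamma+\|\eta\|_P\le C\|f_\theta\|_P .\tag{A.3}$$
Together with Lemma A.1.4(a), this shows that $\theta\mapsto f_\theta\in L^2(P)$ is injective on $\Theta_n$. Let $\theta^*=(\beta^*,\eta^*)\in\Theta_n$ be such that $f_{\theta^*}$ is the $L^2(P)$ projection of $f_0$ onto $\mathcal F$. Put $\widetilde\theta=(\widetilde\beta,\widetilde\eta)$.

**Lemma A.2.2.** *Assume A2–A4 and A6.*

*(a) $\|\beta^*-\beta_0\|_\infty\le C\tau\alpha_n$.*

*(b) If A8 also holds, then $\|\beta^*-\beta_0\|_\infty\le Cp_1^a\,\bar\alpha$, where $\bar\alpha=p_1^{-s-a}+p_2^{-s-a}$.*

*Proof.* (a) The function $f_{\theta^*}-f_{\widetilde\theta}$ is the projection of $f_0-f_{\widetilde\theta}$ onto $\mathcal F$, so its norm is at most $C\alpha_n$. The claim follows from (A.3) and Lemma A.1.4(a)–(b).

(b) The proof has three steps.

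*Step 1: the normal equations.* Put $\varrho=\eta_0-\widetilde\eta$ and $\nu_1=\mathbb E[X\varrho(z)]$. By A8(ii), $\nu_1\in H^a_D$ and
$$\nu_1^{(j)}(t)=\mathbb E[\partial_t^j\mu(z,t)\varrho(z)],\qquad 0\le j\le a.$$
The function $\varrho$ is orthogonal to $\mathcal M_2$ in $L^2(P)$. Approximating $\partial_t^j\mu(\cdot,t)$ by (S2), we get $\|\nu_1^{(j)}\|_\infty\le Cp_2^{-s-a}$ for $j\le a$. By A6 and (A.3), every $\theta\in\Theta_n$ then satisfies
$$|P(\varrho f_\theta)|=|\langle\nu_1,\beta\rangle|\le Cp_2^{-s-a}\|f_\theta\|_P .$$
So the projection onto $\mathcal F$ of $f_0-f_{\widetilde\theta}=\langle X,\beta_0-\widetilde\beta\rangle+\varrho$ has norm at most $C\bar\alpha$.

Put $e=\beta^*-\beta_0$ and $\nu_2=\mathbb E[X(\eta^*-\widetilde\eta)(z)]$. From (A.3), Lemma A.1.4(b) and A8(ii),
$$\|e\|_\Gamma+\|\eta^*-\widetilde\eta\|_P\le C\bar\alpha,\qquad\|\nu_2^{(a)}\|_\infty\le C\bar\alpha .$$
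Consider
$$g=\mathbb E[X(f_{\theta^*}-f_0)]=\Gamma e+\nu_2-\nu_1 .$$
This function belongs to $H_D^a$. By the definition of $\theta^*$, it is orthogonal to $\mathcal M_1$ in $L^2$. Let $F$ be the function that A8(i) associates with $e$. Then
$$F^{(a)}=e,\qquad\|(-1)^ag^{(a)}-vF\|_\infty\le C\bar\alpha,\qquad\|F\|\le C\bar\alpha .\tag{A.4}$$
The last bound uses Lemma A.1.4(c).

Let $\mathcal N$ be the space of splines of order $\ell+a$ on the knots of $\mathcal M_1$. It consists of the functions in $H^a$ whose $a$-th derivative lies in $\mathcal M_1$. Let $N_i$ be its $B$-splines, with boundary knots of full multiplicity.

Put $F_0=J^a\beta_0\in\Lambda^{s+a}$. By (S2), there is $\widetilde F\in\mathcal N$ such that
$$\|(F_0-\widetilde F)^{(j)}\|_\infty\le Cp_1^j\bar\alpha,\qquad0\le j\le a.\tag{A.5}$$
Since $(F+F_0)^{(a)}=\beta^*$, the function $S=F+F_0-\widetilde F$ belongs to $\mathcal N$. Write $S=\sum_ic_iN_i$. We shall show that $\max_i|c_i|\le C\bar\alpha$.

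*Step 2: boundary coefficients.* Let $t_*\in\{0,1\}\setminus D$ and $0\le j<a$. Fix a smooth function $\varphi$ that equals $(t-t_*)^{a-1-j}$ near $t_*$ and vanishes near the other endpoint. Then $\varphi\in H_D^a$, so $|\langle e,\varphi\rangle|\le C\bar\alpha$ by A6. Integration by parts gives
$$\langle e,\varphi\rangle=\pm(a-1-j)!\,F^{(j)}(t_*)+(-1)^a\langle F,\varphi^{(a)}\rangle .$$
By (A.4), $|F^{(j)}(t_*)|\le C\bar\alpha$. By (A.5), $|S^{(j)}(t_*)|\le Cp_1^j\bar\alpha$.

The coefficient nearest to $t_*$ equals $S(t_*)$. The coefficients of $S'$ are differences of consecutive $c_i$, multiplied by factors of order $p_1$. By induction, the $a$ coefficients nearest to $t_*$ are bounded by
$$C\sum_{j<a}p_1^{-j}|S^{(j)}(t_*)|\le C\bar\alpha .$$

*Step 3: the other coefficients.* Let $I$ be the set of indices not treated in Step 2. For $i\in I$, the derivatives of $N_i$ of order less than $a$ vanish at the endpoints outside $D$. Those of $g$ vanish on $D$. Hence integration by parts leaves no boundary terms. Since $N_i^{(a)}\in\mathcal M_1$,
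$$(-1)^a\langle g^{(a)},N_i\rangle=\langle g,N_i^{(a)}\rangle=0 .$$
By (A.4) and (A.5), $|\int vSN_i|\le C\bar\alpha/p_1$ for $i\in I$. The coefficients of Step 2 contribute at most $C\bar\alpha/p_1$ to each of these integrals. Fact (S3), applied to the submatrix indexed by $I$, gives $\max_{i\in I}|c_i|\le C\bar\alpha$.

Thus $\|S\|_\infty\le C\bar\alpha$. Markov's polynomial inequality on each knot interval gives $\|S^{(a)}\|_\infty\le Cp_1^a\bar\alpha$. Since $e=S^{(a)}-(F_0-\widetilde F)^{(a)}$, the result follows from (A.5). ∎

**Proof of Theorem 3.2.** We work on the event (A.2). Every minimizer satisfies
$$P_n\big[\xi\,\psi((\epsilon-\widehat u)/\widehat\sigma)\big]=0\qquad\text{for all }\xi\in\mathcal F.\tag{A.6}$$
We shall apply Lemma A.2.1 to $p$ deterministic functions, so the total failure probability is at most $Cn^{-2}$.

*The nonparametric component.* Take $\xi=B_j(z)$, where $B_j$ is a $B$-spline of $\mathcal M_2$. Here $M=1$ and $\|\xi\|_P^2\le P\xi\le C/p_2$. By (A.2), (A.6), Lemma A.2.1 and Lemma A.1.3(a),
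$$|P(B_j\widehat u)|\le C\big\{\sqrt{\log n/(np_2)}+\delta_n^2\big\}.$$
Assumption A5 implies that, for every $\beta$,
$$|\mathbb E(\langle X,\beta\rangle\mid z)|\le C\|\beta\|_\Gamma\quad\text{almost surely}.\tag{A.7}$$
Hence $|P(B_j\langle X,\widehat\beta-\beta_0\rangle)|\le C\delta_n/p_2$. By Lemma A.1.4(b), $|P(B_j(\widetilde\eta-\eta_0))|\le C\delta_n/p_2$ as well. Therefore (S3) gives
$$\|\widehat\eta-\widetilde\eta\|_\infty\le Cp_2\max_j|P(B_j(\widehat\eta-\widetilde\eta))|\le C\big\{\sqrt{p_2\log n/n}+p_2\delta_n^2+\delta_n\big\}.$$
Since $\|\widetilde\eta-\eta_0\|_\infty\le C\delta_n$, this proves (a).

*The slope.* Let $c_j(\beta)$ be the $j$-th $B$-spline coefficient of $\beta\in\mathcal M_1$. By (S1), Lemma A.1.4(a) and (A.3), $|c_j(\beta)|\le C\tau\|f_\theta\|_P$ on $\Theta_n$. So there is $\xi_j=\langle X,\gamma_j\rangle+\zeta_j(z)\in\mathcal F$ such that
$$P(\xi_jf_\theta)=c_j(\beta)\ \text{ for all }\theta\in\Theta_n,\qquad\|\xi_j\|_P\le C\tau .$$
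By (A.3), $\|\gamma_j\|_\Gamma\le C\tau$. Taking $\beta=0$ shows that $\xi_j$ is orthogonal to $\mathcal M_2$. Thus $-\zeta_j$ is the projection of $\mathbb E(\langle X,\gamma_j\rangle\mid z)$ onto $\mathcal M_2$. By (A.7) and (S3), $\|\zeta_j\|_\infty\le C\tau$. It follows from A5 that the variables $\xi_j/\tau$ are uniformly sub-Gaussian.

Let $\bar\xi_j$ be $\xi_j$ clipped to $[-M,M]$, where $M=A\tau\sqrt{\log n}$. For a large constant $A$,
$$P(\bar\xi_j\ne\xi_j)\le n^{-4},\qquad\|\xi_j-\bar\xi_j\|_P\le C\tau/n .$$
With probability at least $1-n^{-2}$, the functions $\xi_j$ and $\bar\xi_j$ agree at all sample points, for every $j$. Then (A.6) also holds for each $\bar\xi_j$. Applying Lemma A.2.1 to $\bar\xi_j$, and adding the clipping error, gives
$$|P(\xi_j\widehat u)|\le C\tau\sqrt{\log n}\,(n^{-1/2}+\delta_n^2).$$
Since $f_0-f_{\theta^*}$ is orthogonal to $\mathcal F$, we have $P(\xi_j\widehat u)=c_j(\widehat\beta-\beta^*)$. Therefore
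$$\|\widehat\beta-\beta^*\|_\infty\le C\tau\sqrt{\log n}\,(n^{-1/2}+\delta_n^2).\tag{A.8}$$

Under the conditions of (c), $\delta_n^2=O(n^{-1/2})$. So (A.8) and Lemma A.2.2(b) prove (c).

For (b), suppose first that $\alpha_n^2\le(p+\log n)/n$. Then again $\delta_n^2=O(n^{-1/2})$, and we combine (A.8) with Lemma A.2.2(a). Otherwise $\delta_n^2\le2\alpha_n^2$, and (A.2) with Lemma A.1.4 gives
$$\|\widehat\beta-\beta_0\|_\infty\le C\tau\|\widehat\beta-\widetilde\beta\|_\Gamma+Cp_1^{-s}\le C\tau\alpha_n .\qquad∎$$

### A.3 Proofs of Theorems 3.3 and 3.1 and of the corollaries

**Proof of Theorem 3.3.** We use Fano's inequality in the following form. If $E_1,\dots,E_N$ are disjoint events and $\mathrm{KL}(\mathbb P_j,\mathbb P_0)\le\kappa$ for all $j$, then
$$\frac1N\sum_{j=1}^N\mathbb P_j(E_j)\le\frac{\kappa+\log2}{\log N}.\tag{A.9}$$

Let $\phi$ be supported on an interval of length $l$, with $\|\phi\|_\infty=1$, and orthogonal to the polynomials of degree less than $a$. Subtracting from $\varphi\in H^a$ its Taylor polynomial on that interval gives $|\langle\phi,\varphi\rangle|\le Cl^{a+1/2}\|\varphi\|_{H^a}$. By A6, $\|\phi\|_\Gamma\le Cl^{a+1/2}$. By A7, adding $t\phi$ to the slope changes the law of the sample by a divergence of at most
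$$Knt^2\|\phi\|_\Gamma^2\le Cnt^2l^{2a+1}.\tag{A.10}$$

(a) Any $a+1$ consecutive $B$-splines of $\mathcal M_1$ have a non-zero linear combination that is orthogonal to the polynomials of degree less than $a$. Using blocks separated by $\ell$ indices, we obtain $N\ge cp_1$ such functions $\phi_j\in\mathcal M_1$. They have disjoint supports of length $O(1/p_1)$, and we normalize them so that $\|\phi_j\|_\infty=1$.

Put $t=2\gamma p_1^{a+1/2}\sqrt{\log p_1/n}$. Let $\mathbb P_0$ be the law of the sample under $\theta_0$, and $\mathbb P_j$ its law when the slope is $\beta_0+t\phi_j$. By (A.10), we may take $\kappa=C\gamma^2\log p_1$. The events
$$E_j=\{\|\widehat\beta-\beta_0-t\phi_j\|_\infty<t/2\}$$
are disjoint. Adding $t\langle X_i,\phi_j\rangle$ to every $y_i$ leaves $\widehat\sigma$ unchanged and translates the set of minimizers by $(t\phi_j,0)$. Hence, for every $j$,
$$\mathbb P_j(E_j)=\mathbb P_0(\|\widehat\beta-\beta_0\|_\infty<t/2).$$
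Now (A.9) proves (a).

(b) Fix $\phi\in C_c^\infty(0,1)$ with $\|\phi\|_\infty=1$ and orthogonal to the polynomials of degree less than $a$. Put
$$N=\lceil(n/\log n)^{1/(2s+2a+1)}\rceil,\qquad t=\gamma N^{-s},\qquad\beta_j=t\,\phi(N\cdot{}-j+1),\quad1\le j\le N.$$
For small $\gamma$, all the $\beta_j$ belong to $\mathcal B$. Their mutual uniform distances equal $t$. By (A.10), the divergences from the model with zero slope are at most $C\gamma^2\log N$. Apply (A.9) to the events $\{\|\check\beta-\beta_j\|_\infty<t/2\}$ and take $\gamma$ small. ∎

**Remark A.3.1.** Part (a) uses only regression equivariance, so it does not depend on our convention about ties. When the spline design matrix has full rank, one may select a single minimizer by any equivariant rule, and the proof is unchanged. Under the conditions of Proposition 3.1(b), the rank is full with probability tending to one. Otherwise the set of minimizers would contain a line, contradicting (A.2).

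**Proof of Theorem 3.1.** Assume (i). Then $p=o(n^{1/3})$ and $\alpha_n\asymp p^{-s}$, so (1) holds. The bound in Theorem 3.2(a) tends to zero.

We also have $p_1^{2a+1}\log n/n\to0$. Indeed, when $p_1\le n^{1/(4a+2)}$ this quantity is at most $\log n/\sqrt n$, and otherwise $\log n\le(4a+2)\log p_1$. Since $s>a+1/2$, the bound in Theorem 3.2(b) tends to zero too. The Borel–Cantelli lemma gives (ii), and (ii) implies (iii).

If (i) fails, then $p_1^{a+1/2}\sqrt{\log p_1/n}\ge c$ along a subsequence. Theorem 3.3(a), with $\gamma$ so small that $C\gamma^2<1$, then contradicts (iii). The last assertion follows from Theorem 3.3(a) by letting $\gamma\to0$. ∎

**Proof of the corollaries.** By Section 4, the model of Corollary 3.1 satisfies A1–A7 with $a=r$ and $s=r+1$. Theorem 3.1 therefore applies.

For the dimensions in Corollary 3.2, we have $p_1=O(p_2)$, $p=o(\sqrt n)$ and
$$\alpha_n\asymp\delta_n\asymp p_2^{-s}\asymp\sqrt{p_2\log n/n}=O(n^{-1/4}),\qquad p_1^{a+1/2}\sqrt{\log n/n}\asymp p_1^{-s}.$$
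Moreover $p_2\delta_n^2=O(p_2^{-s})$ because $s\ge1$, and $p_1^ap_2^{-s-a}=O(p_1^{-s})$. The result follows from Theorem 3.2(a) and (c) and the Borel–Cantelli lemma. ∎
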